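# THE LAST ITERATE OF ONLINE-TO-NONCONVEX CONVERSION: REMOVING THE PERSISTENT ERROR AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discounted-to-nonconvex conversion turns online learners into optimizers for nonsmooth nonconvex objectives. Its optimal rate $T^{-2/7}$ is known for a moving average taken at a random time, whereas the available last-iterate bound contains an error that does not vanish. We remove this error with no further assumption on the objective. Our main result is a clip-free method, using neither the horizon nor any problem constant, whose $T$-th query point has expected stationarity error $O(T^{-7/25})$ for every $T$. The main new ingredient is a rare, importance-weighted look-ahead step. When the horizon is known, the last iterate of the unmodified conversion attains the optimal rate $T^{-2/7}$ with a suitable learner. Finally, we prove that the persistent error is real for β-FTRL, clip-free FTRL and Adam under every deterministic tuning, and we determine its order for the weighted average of β-FTRL.

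## 1 INTRODUCTION

Adam (Kingma & Ba, 2014) and other momentum methods can be read as online learners that choose the increments of an optimizer (Cutkosky et al., 2023; Ahn et al., 2024). This reading gives the optimal rate $T^{-2/7}$ for the stationarity measure $\|\nabla F(\cdot)\|^{[\lambda]}$ of a Lipschitz objective (Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024). The certified point, however, is an exponential moving average (EMA) with a random index, and the optimizer never visits it.

The paper *Online Learning Meets Adam* (Anonymous, n.d.), called OLMA below, asks what can be guaranteed at the end of the run. Its Theorem 5.3 bounds the error of the final weighted average of β-FTRL by
$$O(\lambda+\Delta)+24(G+\sigma)/\sqrt T,$$
where $\Delta$ is the initial gap, $G$ the Lipschitz constant and $\sigma$ the noise level. OLMA leaves open whether the fixed term reflects a weakness of the learner or a missing assumption on $F$. We show that the learner is responsible. Our contributions are the following.

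- **Last-iterate convergence at every horizon (Theorem 5.2).** We give one algorithm such that, for all $T$ and all $\lambda>0$, the point $x_T$ at which the $T$-th gradient is queried satisfies $\mathbb E\|\nabla F(x_T)\|^{[\lambda]}=O(T^{-7/25})$. Storing a good point and reporting it does not give this guarantee, since the rounds spent exploring are judged too.
- **The optimal rate at a known horizon (Theorem 5.3).** In OLMA's own conversion algorithm, a clip-free learner achieves $O(T^{-2/7})$ at the last iterate.
- **The persistent error is real (Theorems 5.5 and 5.6).** For a class of learners containing β-FTRL, OLMA's clip-free FTRL and Adam, the worst-case last-iterate error is $\Omega(\min\{G,\lambda^{1/3}\Delta^{2/3}\})$ at every horizon. For the weighted average analyzed in OLMA, this order is exact up to the $T^{-1/2}$ term.

The exponent $7/25$ is smaller than the optimal $2/7$ by $1/175$. We do not know whether this gap can be closed in expectation at all horizons simultaneously.

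### 1.1 Related work

*Conversions and Adam.* Cutkosky et al. (2023) introduced the online-to-nonconvex conversion. Zhang & Cutkosky (2024) introduced exponential random scaling and the stationarity measure used here. They proved the rate $T^{-2/7}$ for SGD with momentum, together with a matching lower bound. Ahn & Cutkosky (2024) and Ahn et al. (2025) obtained this rate for clipped Adam and schedule-free SGD. Xie et al. (2026) study a clip-free variant of Adam, and Liu (2026) proves the rate $T^{-2/13}$ for randomly scaled but otherwise unmodified Adam, again for an EMA with a random index. The anytime method of Padmanabhan et al. (2026) uses exact oracles and returns the best Goldstein certificate found so far. To our knowledge, none of these results controls the point queried at a prescribed round.

*Last iterates.* Drori & Shamir (2020) showed that, in smooth nonconvex optimization, an output depending deterministically and continuously on the gradients has no uniform guarantee. Our lower bound uses their continuity idea. To handle the random scaling, we add a clock built from a zero-chain, in the style of Carmon et al. (2020). Fiegel et al. (2025) obtain last-iterate guarantees in games by randomly mixing exploration and exploitation, and our outer schedule is of this kind. If each exploring round is charged the trivial bound $G$, that idea gives only $T^{-2/9}$ here. Most of our work goes into making the exploring rounds nearly stationary.

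*Other borrowed ideas.* Querying at an extrapolated point, so that the iterate becomes an average of query points, is implicit gradient transport (Arnold et al., 2019; Cutkosky & Mehta, 2020). Sums of momentum buffers appear in Lucas et al. (2019) and Pagliardini et al. (2024).

## 2 PRELIMINARIES

Our assumptions on the objective and the oracle are those of OLMA.

**Assumption 2.1.** *Let $G,\Delta>0$ and $\sigma\ge0$.*

- *$F:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla F\|\le G$, and $F(x_0)-\inf F\le\Delta$.*
- *$F(y)-F(x)=\int_0^1\langle\nabla F(x+u(y-x)),y-x\rangle\,du$ for all $x,y$.*
- *A query at $x$ returns, with fresh randomness, a vector $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.*

We write $M=\sqrt{G^2+\sigma^2}$. The symbol $\lesssim$ hides only universal constants.

**Definition 2.2** (Zhang & Cutkosky, 2024). *For $\lambda>0$, let*
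$$\varphi(x):=\|\nabla F(x)\|^{[\lambda]}=\inf_{P:\ \mathbb E_Py=x}\big\{\|\mathbb E_P\nabla F(y)\|+\lambda\,\mathbb E_P\|y-x\|^2\big\}.$$

Taking a point mass shows $\varphi\le G$. The next lemma lets us use a distribution whose mean is slightly off.

**Lemma 2.3.** *If $P$ has mean $\bar y$ and variance $V=\mathbb E_P\|y-\bar y\|^2$, then for every $x$,*
$$\varphi(x)\le\|\mathbb E_P\nabla F\|+\lambda V+2\sqrt{\lambda G}\,\|x-\bar y\|.$$

*Proof.* Let $q=\|x-\bar y\|\sqrt{\lambda/G}$. The case $q=0$ is the definition, and the case $q>1$ follows from $\varphi\le G$. Otherwise, mix $P$ with weight $1-q$ and the point $\bar y+(x-\bar y)/q$ with weight $q$. The mixture has mean $x$ and variance at most $V+\|x-\bar y\|^2/q$. Its mean gradient has norm at most $\|\mathbb E_P\nabla F\|+qG$. Substituting $q$ gives the claim. □

## 3 BACKGROUND: DISCOUNTED-TO-NONCONVEX CONVERSION AND FTRL

### 3.1 The conversion algorithm

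Algorithm 1 is OLMA's last-iterate conversion, with the discounting of losses left to the learner. The learner does not observe the scalings $\rho_t$.

> **Algorithm 1: Conversion with last-iterate output**
>
> For $t=1,\dots,T$:
> 1. Receive $z_t$ from the learner.
> 2. Set $x_t=x_{t-1}+\rho_tz_t$, with independent $\rho_t\sim\mathrm{Exp}(1)$.
> 3. Query $g_t$ at $x_t$ and send the loss $\langle g_t,\cdot\rangle$ to the learner.
>
> Return $x_T$.

We use Lemma 3.1 of Zhang & Cutkosky (2024): for fixed $x,z$ and $\rho\sim\mathrm{Exp}(1)$,
$$\mathbb E[F(x+\rho z)-F(x)]=\mathbb E\langle\nabla F(x+\rho z),z\rangle.\tag{1}$$

### 3.2 The learner β-FTRL

For $\beta\in(0,1)$ and $\eta,D>0$, β-FTRL plays $z_1=0$ and
$$z_{t+1}=-\mathrm{clip}_D\left(\frac{\eta\sum_{i\le t}\beta^{t-i}g_i}{\big(\sum_{i\le t}\beta^{2(t-i)}\|g_i\|^2\big)^{1/2}}\right),$$
where $\mathrm{clip}_D$ projects onto the ball of radius $D$ and $0/0=0$. For $\eta=D$, every gradient sequence and every $\|u\|\le D$, it satisfies
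$$\sum_{i\le t}\beta^{t-i}\langle g_i,z_i-u\rangle\lesssim D\Big(\sum_{i\le t}\beta^{2(t-i)}\|g_i\|^2\Big)^{1/2}\tag{2}$$
(Orabona & Pál, 2018; Ahn & Cutkosky, 2024, Theorem 9). The point certified in the proof of OLMA's Theorem 5.3 is
$$\hat x=\sum_{t=1}^Tw_tx_t,\qquad w_t=\frac{(1-\beta)\beta^{T-t}}{1-\beta^T}.$$

## 4 LOOK-AHEAD CONVERSION WITH CLIP-FREE FTRL

We begin with the idea. Suppose a base point moves by $b_t=b_{t-1}+z_t$, while gradients are measured at $b_{t-1}+nz_t$. Then
$$b_t=(1-\tfrac1n)\,b_{t-1}+\tfrac1n\,(b_{t-1}+nz_t).$$
So $b_t$ is an EMA of the measured points, and a small momentum certifies $b_t$ itself. The difficulty is that every query now lies at distance about $n\|z_t\|$ from the certified point.

We therefore look ahead rarely and further. With probability $W^{-2}$, we query at distance about $Wn\|z_t\|$ and multiply the gradient by $W$. The weighted mean location is unchanged, and the second-moment bound on the gradient at most doubles. The expected distance from the base point drops to order $n\|z_t\|/W$. Accepting the long step with a suitable small probability keeps identity (1) exact.

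The parameters are a number of rounds $S$, a gain $a>0$, a weight $W\ge1$, and two memory lengths $1\le n\le N\le S/2$. We require either $n\ge2$ or $W=n=1$. Set
$$\beta_k=1-\tfrac1k,\qquad p=W^{-2},\qquad \mu=1-p+\tfrac1W,\qquad R=W(\mu n-1+p).$$

> **Algorithm 2: Look-ahead conversion with two-discount FTRL**
>
> Set $b_0=x_0$ and $m^n_0=m^N_0=0$. For $t=1,\dots,S$:
> 1. Set $z_t=-a(\beta_nm^n_{t-1}+\beta_Nm^N_{t-1})$.
> 2. With probability $p$, set $(s_t,\omega_t)=(R,W)$; this is a *look-ahead round*. Otherwise set $(s_t,\omega_t)=(1,1)$.
> 3. Draw $\rho_t\sim\mathrm{Exp}(1)$ and query $g_t$ at $x_t=b_{t-1}+s_t\rho_tz_t$.
> 4. Set $v_t=\omega_tg_t$, and $m^k_t=\beta_km^k_{t-1}+v_t$ for $k=n,N$.
> 5. With probability $\omega_t/s_t$, set $b_t=x_t$. Otherwise set $b_t=b_{t-1}$.
>
> Draw $\tau$ uniformly from the integers in $[N,S]$ and output $c_\tau$, where
> $$c_t=\sum_{i=1}^tw_{t,i}\,(b_{i-1}+nz_i),\qquad w_{t,i}=\frac{\beta_N^{t-i}}{N(1-\beta_N^t)}.$$

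All draws use fresh randomness. Step 1 is unconstrained FTRL with regularizer $\|z\|^2/(2a)$ and weight $\beta_n^{t-i}+\beta_N^{t-i}$ on the loss $\langle v_i,z\rangle$, so no clipping occurs. For $W=n=1$, the loop is Algorithm 1 with SGD with momentum as the learner.

Direct computation gives $1\le\mu\le5/4$, $W\le R\le2Wn$, and
$$\mathbb E\omega_t=\mu,\qquad\mathbb E\omega_t^2\le2,\qquad\mathbb E[\omega_ts_t]=\mu n,\qquad\mathbb E[\omega_ts_t^2]\le2\mu Wn^2.\tag{3}$$

### 4.1 Momentum and variance bounds

For a random sequence $(y_t)_{t\le S}$ and $r\in\{1,2\}$, write
$$[y]_r=\Big(\frac1S\sum_{t=1}^S\mathbb E\|y_t\|^r\Big)^{1/r},\qquad\text{so that }[y]_1\le[y]_2.$$
Let $y'_t=\sum_{i=1}^t\alpha_{t,i}y_i$, with deterministic coefficients $|\alpha_{t,i}|\le\gamma_{t-i}$. The triangle inequality and orthogonality give, respectively,
$$[y']_r\le\Big(\sum_j\gamma_j\Big)[y]_r,\qquad [y']_2\le\Big(\sum_j\gamma_j^2\Big)^{1/2}[y]_2\ \text{ for martingale differences }y_t.\tag{4}$$
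We often take $\gamma_j=\beta_k^j$, for which $\sum_j\gamma_j^2\le\sum_j\gamma_j=k$. Define
$$\Gamma^2=4M^2+\frac{2\Delta}{aS},\qquad B=2a\Gamma\sqrt N.$$

**Lemma 4.1.** *For $k=n,N$ we have $[m^k]_2\le\Gamma\sqrt k$. Consequently, $[z]_2\le B$.*

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Let $\pi_t$ be the reweighted conditional law of $x_t$, defined by $\mathbb E_{\pi_t}f=\mathbb E_t[\omega_tf(x_t)]/\mu$. By (3) and $\mathbb E\rho_t^2=2$,
$$\mathbb E_{\pi_t}y=b_{t-1}+nz_t,\qquad\mathbb E_{\pi_t}\nabla F=\frac{\mathbb E_tv_t}{\mu},\qquad\mathbb E_{\pi_t}\|y-b_{t-1}\|^2\le4Wn^2\|z_t\|^2.\tag{5}$$
For $t\le0$, put $b_t=x_0$ and $z_t=0$, and let $\pi_t$ be the point mass at $x_0$. Define
$$\bar g^k_t=\frac1k\sum_{i=1}^t\beta_k^{t-i}\,\mathbb E_{\pi_i}\nabla F,\qquad V^k_t=\frac1k\sum_{j\ge0}\beta_k^j\,\mathbb E_{\pi_{t-j}}\|y-b_t\|^2.$$

**Lemma 4.2.** *For $k=n,N$ we have $[\bar g^k]_2\le2\Gamma/\sqrt k$ and $[V^k]_1\le(8Wn^2+26k^2)B^2$.*

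Both lemmas are proved in Appendix A.1.

## 5 LAST ITERATE CONVERGENCE IN NONSMOOTH NONCONVEX OPTIMIZATION

Section 5.1 analyzes one run of Algorithm 2. Section 5.2 derives the last-iterate guarantees, and Section 5.3 shows that the usual learners cannot have them.

### 5.1 Guarantee of the look-ahead conversion

The long memory $N$ certifies the output, and the short memory $n$ certifies the query points.

**Theorem 5.1.** *Under Assumption 2.1, for every $\lambda>0$, Algorithm 2 satisfies*
$$\mathbb E\varphi(c_\tau)\lesssim\frac\Gamma{\sqrt N}+\lambda(Wn^2+N^2)B^2,\tag{6}$$
$$\frac1S\sum_{t=1}^S\mathbb E\varphi(x_t)\lesssim\frac{Gn}S+\frac\Gamma{\sqrt n}+\lambda Wn^2B^2+\sqrt{\lambda G}\Big(\sqrt n+\frac nW\Big)B.\tag{7}$$

*Proof.* We first prove (6). The distribution $\sum_{i=1}^tw_{t,i}\pi_i$ has mean $c_t$ by (5), and its variance is at most its second moment about $b_t$. For $t\ge N$ we have $1-\beta_N^t\ge1/2$, so
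$$\varphi(c_t)\le2\|\bar g^N_t\|+2\lambda V^N_t.$$
The index $\tau$ is independent of the run and uniform on at least $S/2$ values. Lemma 4.2 therefore gives (6).

For (7), consider the probability distribution $P_t=\frac1n\sum_{j\ge0}\beta_n^j\pi_{t-j}$, and call its mean $\bar y_t$. Its variance is at most $V_t^n$, and its mean gradient is $\bar g^n_t+\beta_n^t\nabla F(x_0)$. By Lemma 2.3,
$$\varphi(x_t)\le G\beta_n^t+\|\bar g^n_t\|+\lambda V^n_t+2\sqrt{\lambda G}\,\big(\|x_t-b_t\|+\|b_t-\bar y_t\|\big).\tag{8}$$
Lemma 4.2 and $\sum_t\beta_n^t\le n$ handle the first three terms. To bound the two distances, let $I_t$ indicate a look-ahead round.

*Distance from $x_t$ to $b_t$.* Ordinary steps are always accepted, so $\|x_t-b_t\|\le I_tR\rho_t\|z_t\|$. Hence
$$[x-b]_1\le pRB\le2nB/W.$$

*Distance from $b_t$ to $\bar y_t$.* By (5), $\bar y_0=b_0$ and $\bar y_t=\beta_n\bar y_{t-1}+\frac1nb_{t-1}+z_t$. With $d_t=b_t-b_{t-1}$, this gives
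$$b_t-\bar y_t=\beta_n(b_{t-1}-\bar y_{t-1})+d_t-z_t=\sum_{i=1}^t\beta_n^{t-i}(d_i-z_i).$$
Split
$$d_i-z_i=(1-I_i)(\rho_i-1)z_i+I_i(d_i-z_i).$$
The first part is a martingale difference sequence with $[\cdot]_2\le B$. The second satisfies
$$\mathbb E_i\|I_i(d_i-z_i)\|\le p\Big(\frac WR\cdot R+1\Big)\|z_i\|\le\frac2W\|z_i\|.$$
Applying (4) to each part gives $[b-\bar y]_1\le(\sqrt n+2n/W)B$. Averaging (8) over $t$ proves (7). □

### 5.2 Last iterate guarantees

Our anytime method performs runs of increasing length, each starting at a random time.

> **Algorithm 3: Anytime look-ahead conversion**
>
> For $j=4,5,\dots$, epoch $j$ consists of the rounds $2^j,\dots,2^{j+1}-1$.
> 1. Set $S=S_j=\lceil2^{49(j-1)/50}\rceil$ and
> $$a=1/S,\qquad N=S^{4/7},\qquad n=S^{26/49},\qquad W=S^{4/49}.$$
> 2. Draw $U_j$ uniformly from $\{0,\dots,2^{j-1}-1\}$.
> 3. Use the $S_j$ rounds beginning at $2^j+U_j$ for an independent run of Algorithm 2 from $x_0$.
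>
> In all remaining rounds, query the output of the latest completed run, or $x_0$ if there is none.

Since $8\le S_j\le2^{j-1}$, each run fits inside its epoch and satisfies $2\le n\le N\le S/2$.

**Theorem 5.2** (Main result). *Suppose Assumption 2.1 holds, and let $x_T$ be the point queried by Algorithm 3 in round $T$. For every $T\ge1$ and every $\lambda>0$,*
$$\mathbb E\|\nabla F(x_T)\|^{[\lambda]}\lesssim K\,T^{-7/25},\qquad K=\sqrt{\Delta+M^2}+\lambda(\Delta+M^2).$$

*Proof.* For the chosen parameters, $\Gamma^2=4M^2+2\Delta$ and
$$B=2\Gamma S^{-5/7},\qquad Wn^2=N^2=S^{8/7},\qquad\sqrt n=S^{13/49}\le\frac nW=S^{22/49}.$$
Substitute these in Theorem 5.1, using $G\le\Gamma$ and $2\sqrt{\lambda G}\,\Gamma\le G+\lambda\Gamma^2$. The output $c^{(j)}$ and the query points $x_t^{(j)}$ of run $j$ then satisfy
$$\mathbb E\varphi(c^{(j)})\lesssim KS_j^{-2/7},\qquad\sum_{t=1}^{S_j}\mathbb E\varphi(x^{(j)}_t)\lesssim KS_j^{36/49}.\tag{9}$$

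For $T<32$, the claim follows from $\varphi\le G$. Otherwise $T$ lies in an epoch $j\ge5$, and $x_T$ is $c^{(j-1)}$, $c^{(j)}$, or some $x^{(j)}_t$. For each $t$, round $T$ is the $t$-th round of run $j$ for at most one value of $U_j$. Since $U_j$ is independent of the run,
$$\mathbb E\varphi(x_T)\le\mathbb E\varphi(c^{(j-1)})+\mathbb E\varphi(c^{(j)})+2^{1-j}\sum_{t=1}^{S_j}\mathbb E\varphi(x_t^{(j)})\lesssim K\Big(S_{j-1}^{-2/7}+\frac{S_j^{36/49}}T\Big).$$
Both $S_{j-1}$ and $S_j$ are within constant factors of $T^{49/50}$. Both terms in parentheses are therefore of order $T^{-7/25}$. □

If $F$ also has an $H$-Lipschitz Hessian, then $\|\nabla F(x)-\mathbb E\nabla F(y)\|\le\frac H2\mathbb E\|y-x\|^2$ whenever $\mathbb Ey=x$. Taking $\lambda=H/2$ gives $\mathbb E\|\nabla F(x_T)\|=O(T^{-7/25})$ for the ordinary gradient, at every $T$.

When $T$ is known, the earlier rounds are not judged and no look-ahead is needed. The next result is a modest addition to the method of Zhang & Cutkosky (2024). Its point is that the learner can steer Algorithm 1 close enough to the certified average without observing the scalings.

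**Theorem 5.3** (Known horizon). *Given $T\ge4$, $\lambda$, $\Delta$ and $M$, there is a randomized clip-free learner for which Algorithm 1 satisfies, under Assumption 2.1,*
$$\mathbb E\|\nabla F(x_T)\|^{[\lambda]}\lesssim\Big(\frac{\lambda\Delta^2M^4}{T^2}\Big)^{1/7}+\frac M{\sqrt T}.$$

The first term equals $(\lambda^{1/3}\Delta^{2/3})^{3/7}(M/\sqrt T)^{4/7}$. Up to a constant, the bound is therefore never larger than OLMA's.

*Proof.* Let $S=\lfloor T/2\rfloor$ and $N_*=(M^3S^2/(\lambda\Delta^2))^{2/7}$. The claimed bound is of order $M/\sqrt{N_*}+M/\sqrt S$. If $N_*<1$, it follows from $\varphi\le G$. Otherwise take
$$W=n=1,\qquad a=\frac\Delta{M^2S},\qquad N=\lfloor\min\{N_*,S/2\}\rfloor.$$
Then $\Gamma^2=6M^2$ and $\lambda N^2B^2=24MN^3/N_*^{7/2}\le24M/\sqrt N$. By (6), $\mathbb E\varphi(c_\tau)\lesssim M/\sqrt N$.

Put $q_{t,i}=\sum_{l=1}^iw_{t,l}\le\beta_N^{t-i}$ and $u_t=\sum_{i=1}^t(q_{t,i}-w_{t,i})z_i$. Since $b_t=x_t$ for these parameters, expanding $c_t$ gives
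$$x_t-c_t=u_t+\sum_{i=1}^tq_{t,i}(\rho_i-1)z_i.$$
The learner can compute $u_t$. It draws $\tau$ in advance, follows step 1 of Algorithm 2 for $\tau$ rounds, plays $-u_\tau/N$ for $N$ rounds, and then plays $0$. Note that $\tau+N\le T$. Let $\bar\rho$ be the mean of the $N$ scalings in the second phase. Then
$$x_T-c_\tau=(1-\bar\rho)u_\tau+\sum_{i=1}^\tau q_{\tau,i}(\rho_i-1)z_i.$$

Apply (4) to the uninterrupted run, which is independent of $\tau$. It gives $[u]_2\le NB$, and the sum above has $[\cdot]_2\le\sqrt NB$. Also, $\bar\rho$ is independent of $u_\tau$, with mean $1$ and variance $1/N$. Hence $\mathbb E\|x_T-c_\tau\|\lesssim\sqrt NB$.

By Lemma 2.3, $\varphi$ is $2\sqrt{\lambda G}$-Lipschitz. Passing from $c_\tau$ to $x_T$ thus adds an error of order
$$2\sqrt{\lambda GN}\,B\le\frac GN+\lambda N^2B^2\lesssim\frac M{\sqrt N}.$$
Since $N\ge\frac12\min\{N_*,S/2\}$, the theorem follows. □

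### 5.3 The persistent error of β-FTRL and Adam

**Definition 5.4.** *A deterministic learner with $z_1=0$ and $z_{t+1}=Z_t(g_1,\dots,g_t)$ is* regular *if the following hold on sequences of nonzero vectors with nonpositive entries.*

- *Each $Z_t$ is continuous and has nonnegative entries.*
- *An entry of $Z_t$ is zero if that entry vanishes in all of $g_1,\dots,g_t$.*
- *An entry of $Z_t$ is positive if that entry of $g_t$ is nonzero.*

The maps $Z_t$ may depend on $T$ and on all problem constants. The class contains scale-free FTRL, β-FTRL, OLMA's clip-free FTRL, SGD with momentum, vector-form Adam, and coordinate-wise Adam with a positive stabilizer. Bias correction and arbitrary deterministic positive learning-rate schedules are allowed.

Fix $G,\Delta,\lambda>0$ and $T\ge2$, and set
$$A=\tfrac1{100}\min\{G,\ \lambda^{1/3}\Delta^{2/3}\}.$$

**Theorem 5.5.** *For every regular learner, there is a $C^\infty$ function on $\mathbb R^T$, satisfying Assumption 2.1 with $\sigma=0$, on which Algorithm 1 has $\|\nabla F(x_T)\|^{[\lambda]}\ge A$ with probability at least $1/5$.*

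**Theorem 5.6.** *For β-FTRL with any $\beta\in(0,1)$, $D>0$ and $\eta\ge D/2$, the conclusion of Theorem 5.5 also holds with $\hat x$ in place of $x_T$. Conversely, under Assumption 2.1, the choice $\beta=1-1/T$ and $\eta=D=(\Delta/\lambda)^{1/3}/T$ gives*
$$\mathbb E\|\nabla F(\hat x)\|^{[\lambda]}\lesssim A+M/\sqrt T.$$

The proofs are in Appendix A.2. The hard function reveals one new coordinate per round, which lets it count rounds despite the random scaling. At a chosen round it exposes a slope, timed so that the output lies partway down.

## 6 DISCUSSION

The fixed error in OLMA's bound cannot be removed by a better analysis of β-FTRL. It can be removed by changing the algorithm, under the same assumptions on the objective. Our results have three limitations.

- The best exponent achievable in expectation at all horizons lies in $[7/25,\,2/7]$, and we have not determined it.
- Algorithm 3 is a theoretical construction. It restarts from $x_0$, and asymptotically it spends most rounds at a previous output. Without those rounds, (9) gives the rate $S^{-13/49}$ on average over the query points.
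- The hard functions depend on $T$ and have dimension $T$. They rule out uniform dimension-free rates, but not asymptotic convergence on a fixed objective.

## REFERENCES

K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.

K. Ahn, G. Magakyan, and A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. *ICML*, 2025. arXiv:2411.07061.

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. arXiv:2402.01567, 2024.

Anonymous. Online learning meets Adam: The road of interpretable adaptive optimizer design. Manuscript, n.d.

S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

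Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020. arXiv:1910.01845.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025. arXiv:2604.16087.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

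F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

S. Padmanabhan, Z. Song, and Z. Zhang. A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233, 2026.

M. Pagliardini, P. Ablin, and D. Grangier. The AdEMAMix optimizer: Better, faster, older. arXiv:2409.03137, 2024.

Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

## A TECHNICAL PROOFS

### A.1 Proofs for Section 4.1

**Proof of Lemma 4.1.** Condition on $(s_t,\omega_t)$ and apply (1) with direction $s_tz_t$. The acceptance probability cancels the scale:
$$\mathbb E_t[F(b_t)-F(b_{t-1})]=\mathbb E_t\Big[\frac{\omega_t}{s_t}\langle\nabla F(x_t),s_tz_t\rangle\Big]=\mathbb E_t\langle v_t,z_t\rangle.$$
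Squaring the momentum recursion gives
$$-2\beta_k\langle v_t,m^k_{t-1}\rangle=\|v_t\|^2+\beta_k^2\|m^k_{t-1}\|^2-\|m^k_t\|^2.$$
Sum over $t$ and over both buffers. Since $1-\beta_k^2\ge1/k$, and $\mathbb E\|v_t\|^2\le2M^2$ by (3),
$$-\Delta\le\sum_{t=1}^S\mathbb E\langle v_t,z_t\rangle\le2aSM^2-\frac{aS}2\Big(\frac{[m^n]_2^2}n+\frac{[m^N]_2^2}N\Big).$$
Thus $[m^k]_2^2\le k\Gamma^2$, and $[z]_2\le a\Gamma(\sqrt n+\sqrt N)\le B$. □

**Proof of Lemma 4.2.** The martingale differences $\xi_t=v_t-\mathbb E_tv_t$ satisfy $[\xi]_2\le\sqrt2M\le\Gamma$. By (5),
$$k\mu\,\bar g^k_t=m^k_t-\sum_{i=1}^t\beta_k^{t-i}\xi_i.$$
Lemma 4.1 and (4) bound each term on the right by $\Gamma\sqrt k$ in $[\cdot]_2$. Since $\mu\ge1$, the first claim follows.

By (3), the increment $d_t=b_t-b_{t-1}$ has $\mathbb E_td_t=\mu z_t$ and $\mathbb E_t\|d_t\|^2=2\mu n\|z_t\|^2$. Split it into its conditional mean and a martingale difference. Then (4) gives, for each lag $l\ge1$,
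$$\frac1S\sum_{t=1}^S\mathbb E\|b_t-b_{t-l}\|^2\le\big(\mu l+\sqrt{2\mu nl}\big)^2B^2\le(4l^2+5nl)B^2.$$
By (5),
$$\mathbb E_{\pi_{t-j}}\|y-b_t\|^2\le8Wn^2\|z_{t-j}\|^2+2\|b_t-b_{t-j-1}\|^2.$$
Under the weights $\beta_k^j/k$, the lag $l=j+1$ has mean $k$ and second moment at most $2k^2$. Hence
$$[V^k]_1\le(8Wn^2+16k^2+10nk)B^2,$$
and $n\le k$ finishes the proof. □

### A.2 Proofs for Section 5.3

Take $x_0=0$. Write the coordinates of $y\in\mathbb R^T$ as $y[0],\dots,y[T-1]$, with unit vectors $e_0,\dots,e_{T-1}$. Put $r=34\sqrt{A/\lambda}$, so that $7A\le G$ and $27Ar\le\Delta$. We use two facts.

**Fact 1.** *Suppose $\partial_0F\le A$ everywhere, and $\partial_0F(y)=-A$ whenever $|y[0]-x[0]|\le r/24$. Then $\varphi(x)\ge A$.*

Indeed, let $P$ have mean $x$ and variance $V$. By Chebyshev's inequality,
$$\|\mathbb E_P\nabla F\|\ge-\mathbb E_P\,\partial_0F\ge A-2A\cdot\frac{576V}{r^2}\ge A-\lambda V.$$

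**Fact 2.** *If $Y$ is a deterministic nonnegative combination of the $\rho_t$ with mean $\ell>0$, then $\mathbb P(\ell/4\le Y\le8\ell)\ge1/4$.*

Indeed, $\mathbb EY^2\le2\ell^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\ell/4)\ge9/32$, and Markov's inequality for $Y^2$ gives $\mathbb P(Y>8\ell)\le1/32$.

**Scripts.** For $1\le k\le T-1$ and $\theta\in[0,1]$, the *script* $(k,\theta)$ is the sequence $g_1,\dots,g_{T-1}$ given by
$$g_t=-\tfrac ATe_t\quad(t<k),\qquad g_k=-(1-\theta)\tfrac ATe_k-\theta Ae_0,\qquad g_t=-Ae_0\quad(t>k).$$
Let $z_t$ be the learner's deterministic responses to the script, and let $y_t=\sum_{i\le t}\rho_iz_i$. By regularity, $y_t$ is entrywise nondecreasing in $t$.

**Hard functions.** Fix a smooth nondecreasing $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, and $h'\le2$. Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=0$, $\psi'(0)=1$, and $|\psi|,|\psi'|\le1$.

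The first function is $F_0(y)=f_0(y[0])$, where $f_0(0)=0$ and
$$f_0'(u)=-A\,h(2+u/r)\,h(26-u/r).$$
It satisfies Assumption 2.1. By Fact 1, it has $\varphi(x)\ge A$ whenever $0\le x[0]\le24r$.

Next, fix a script with $\theta>0$. Let $E$ be the event that $y_{t+1}[j]\ge\kappa$ for all $t\le k$ and all $j$ with $g_t[j]\ne0$. Regularity gives $z_{t+1}[j]>0$ for these pairs. We can therefore choose $\kappa\in(0,r/24]$ with $\mathbb P(E)\ge19/20$. Define
$$F_{k,\theta}(y)=f(y[0])+\kappa\sum_{t=1}^kH_t(y)\sum_jg_t[j]\,\psi(y[j]/\kappa),$$
where $H_1=1$, $H_t(y)=h(y[t-1]/\kappa)$ for $t\ge2$, $f(0)=0$, and
$$f'(u)=-A\,h(u/\kappa)\,h(26-u/r).$$

Since $\sum_{t\le k}\|g_t\|_1\le2A$, we have $\|\nabla F_{k,\theta}\|\le A+3\cdot2A\le G$. The initial gap is at most $26Ar+2A\kappa\le\Delta$. Moreover, $\partial_0F_{k,\theta}\le A$ everywhere, and $\partial_0F_{k,\theta}=-A$ when $\kappa\le y[0]\le25r$. By Fact 1,
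$$\varphi(x)\ge A\quad\text{whenever}\quad r/24+\kappa\le x[0]\le24r,\ \text{ in particular on }[r/12,\,24r].\tag{10}$$

We now check that this function reproduces the script on $E$. Fix $t\le k$. Then $y_t[j]\ge\kappa$ for $1\le j<t$, and all other entries of $y_t$ vanish. At $y_t$:

- the term $f$ has zero derivative;
- each summand with index $i<t$ has zero gradient, because its argument lies outside the support of $\psi$;
- each summand with index $i\ge t$ has gradient $H_i(y_t)g_i$, where $H_t(y_t)=1$ and $H_i(y_t)=0$ for $i>t$.

Thus $\nabla F_{k,\theta}(y_t)=g_t$, and by induction $x_t=y_t$ for $t\le k+1$. At every $y$ that is entrywise at least $y_{k+1}$, the gradient is $f'(y[0])e_0$. So if also $y_T[0]\le25r$, the run follows the entire script and $x_T=y_T$.

**Proof of Theorem 5.5.** Let $L(k,\theta)=\sum_{t\le T}z_t[0]=\mathbb E\,y_T[0]$.

Suppose first that $L(1,1)\le r$, and use $F_0$. With probability at least $23/24$, the script $(1,1)$ has $y_T[0]\le24r$. On this event the run follows that script, and $\varphi(x_T)\ge A$.

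Now suppose that $L(1,1)>r$. The scripts $(k,0)$ and $(k+1,1)$ coincide, so the scripts form a continuous path from $(1,1)$ to $(T-1,0)$. By regularity, $L$ is continuous along this path and $L(T-1,0)=0$. Hence some script with $\theta>0$ has $L(k,\theta)=r$. Use $F_{k,\theta}$. By Fact 2, both $E$ and $r/4\le y_T[0]\le8r$ hold with probability at least $1/4-1/20=1/5$. Then $x_T=y_T$, and (10) applies. □

**Proof of Theorem 5.6, lower bound.** Put $Q_t=\sum_{i\ge t}w_i$, so that $\hat x=\sum_tQ_t\rho_tz_t$ along the actual run. Let $\Lambda_k=D\sum_{t>k}Q_t$. The weights $w_t$ increase, so $Q_t\le2Q_{t+1}$ for $t<T$. Hence $\Lambda_k\le3\Lambda_{k+1}$ for $k\le T-2$.

Consider β-FTRL on $F_{k,1}$, on the event $E$. Inductively, all gradients after round $k$ are nonpositive multiples of $e_0$. All gradients then have pairwise nonnegative inner products, so $D/2\le\|z_t\|\le D$ for $t\ge2$. For $t\ge k$, entry $0$ of $\sum_{i\le t}\beta^{t-i}g_i$ has magnitude at least $\beta^{t-k}A$, while the other entries together have norm at most $\beta^{t-k}A$. Therefore
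$$z_t[0]=0\quad(t\le k),\qquad D/3\le z_t[0]\le D\quad(t>k).\tag{11}$$

There are three cases.

1. *$\Lambda_1\le3r$.* Use $F_0$. Then $0\le z_t[0]\le D$, so $\hat x[0]$ is nonnegative with mean at most $3r$. It is at most $24r$ with probability at least $7/8$.
2. *$\Lambda_{T-1}=Dw_T>3r$.* Take $k=T-1$. The quantity $w_Tz_T[0]$ is continuous in $\theta$, vanishes at $\theta=0$, and exceeds $r$ at $\theta=1$ by (11). Choose $\theta$ so that it equals $r$, and use $F_{k,\theta}$. On $E$ we have $\hat x[0]=r\rho_T$, so Fact 2 and (10) apply.
3. *Otherwise*, some $k$ has $r<\Lambda_k\le3r$. Use $F_{k,1}$, and let $Y=D\sum_{t>k}Q_t\rho_t$. On $E$, (11) gives $Y/3\le\hat x[0]\le Y$. By Fact 2, $\hat x[0]\in[r/12,24r]$ with probability at least $1/4-1/20$, and (10) applies.

In each case $\varphi(\hat x)\ge A$ with probability at least $1/5$.

**Proof of Theorem 5.6, upper bound.** Let $m_t=\sum_{i\le t}\beta^{t-i}g_i$ and $J_t=\sum_{i\le t}\beta^{t-i}\langle g_i,z_i\rangle$. Maximizing (2) over $u$ and applying Jensen's inequality gives
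$$\mathbb E\big[J_t+D\|m_t\|\big]\lesssim DM\sqrt T.$$
By (1),
$$-\Delta\le\mathbb E\sum_{t\le T}\langle g_t,z_t\rangle=\mathbb E\Big[J_T+(1-\beta)\sum_{t<T}J_t\Big].$$
Hence $\mathbb E\|m_T\|\lesssim\Delta/D+M\sqrt T$.

The noise in $m_T$ has expected norm at most $\sigma\sqrt T$, and $\sum_t\beta^{T-t}\ge T/2$. The distribution with weights $w_t$ on the points $x_t$ has variance at most $(D\sum_t\rho_t)^2$, whose expectation is at most $2D^2T^2$. Thus
$$\mathbb E\varphi(\hat x)\lesssim\frac\Delta{DT}+\lambda D^2T^2+\frac M{\sqrt T}=2\lambda^{1/3}\Delta^{2/3}+\frac M{\sqrt T}.$$
Combining this with $\varphi\le G$ completes the proof. □
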